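# A Short Proof of Convergence for Distributed Gaussian Learning over Time-varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the distributed Gaussian learning algorithm of Nedić, Olshevsky and Uribe converges almost surely on every $B$-strongly connected sequence of directed graphs. For any threshold below the optimal parameter, the total weighted amount by which the agents fall short of it reaches zero in finite time. The proof needs no convergence theorem for matrix products, no growth estimate for individual precisions and no weighted law of large numbers. A separate argument recovers the $O(1/k)$ rate of the expected estimates with a smaller constant.

## I. Introduction

In distributed (non-Bayesian) learning, as studied by Jadbabaie et al. [1], agents combine private observations with the beliefs of their neighbors. Nedić, Olshevsky and Uribe [2] treated Gaussian beliefs over time-varying directed graphs, using an update modeled on the push-sum protocol [3]. Their main theorem [2, Theorem 5] states that every estimate converges almost surely to the precision-weighted average of the local means. They also bound the error of the expected estimates by $O(1/k)$ [2, Lemma 4].

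The analysis in [2] imports two results from [4]: products of the weight matrices approach rank-one matrices geometrically, and their row sums stay away from zero. The almost sure statement is then attributed to Pruitt's weighted law of large numbers [5], with the details omitted. Later analyses of related algorithms [6], [7] also rest on geometric mixing.

We replace this machinery by an argument about signs. An estimate exceeds a threshold $c$ exactly when a certain linearly evolving variable is positive. If $c$ is below the optimal parameter, the sum of these variables grows linearly in time. Every agent regularly receives a fixed share of that sum, and this eventually cancels all negative entries. The only result used without proof is the ordinary strong law of large numbers: sample means of i.i.d. integrable random variables converge almost surely to their expectation.

Section II states the results and contains the whole proof of almost sure convergence. Section III derives the rate, which that proof does not use. Section IV compares the argument with earlier ones, and Section V concludes.

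**Notation:** Agents appear as superscripts and times as subscripts. A symbol without its superscript is the vector over all agents. We write $y'$ for the transpose of $y$ and $\mathbf 1$ for the all-ones vector. We set $A_{k:t}=A_k\cdots A_t$ for $k\ge t$, and $A_{t-1:t}$ is the identity. A matrix is column stochastic if it is nonnegative and its columns sum to one. Such a matrix preserves $\mathbf 1'y$ and does not increase $\|y\|_1$.

## II. Problem Setup, Algorithm and Results

There are $n\ge2$ agents. Agent $i$ sees realizations $s_1^i,s_2^i,\dots$ of i.i.d. random variables $S_k^i\sim\mathcal N(\theta^i,1/\tau^i)$. It knows the precision $\tau^i>0$ but not the mean $\theta^i$. The common goal is to find the minimizer of $x\mapsto\sum_i\tau^i(x-\theta^i)^2$, namely
$$
\theta^*=\frac1T\sum_{i=1}^n\tau^i\theta^i,\qquad T=\sum_{i=1}^n\tau^i .
$$

At time $k\ge0$, agent $j$ can send to agent $i$ if $(j,i)$ belongs to the edge set $E_k$ of a directed graph $\mathcal G_k$. Throughout, $\{\mathcal G_k\}$ is *$B$-strongly connected*: the union of the graphs over each block of times $\{qB,\dots,(q+1)B-1\}$, $q\ge0$, is strongly connected.

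Starting from $\tau_0^i=\tau^i$ and arbitrary $\theta_0^i\in\mathbb R$, the algorithm of [2] is
$$
\tau_{k+1}^i=\sum_{j=1}^n[A_k]_{ij}\tau_k^j+\tau^i, \tag{1a}
$$
$$
\tau_{k+1}^i\theta_{k+1}^i=\sum_{j=1}^n[A_k]_{ij}\tau_k^j\theta_k^j+\tau^is_{k+1}^i. \tag{1b}
$$
Here $[A_k]_{ij}=1/(d_k^j+1)$ if $i=j$ or $(j,i)\in E_k$, and $[A_k]_{ij}=0$ otherwise, where $d_k^j$ counts the out-neighbors of $j$ other than $j$ itself. Thus, with $\alpha=1/n$,
$$
A_k\text{ is column stochastic, and }[A_k]_{ij}\ge\alpha\text{ if }i=j\text{ or }(j,i)\in E_k. \tag{2}
$$

We begin with two elementary lemmas. The first is standard [8], [9], and we include its proof.

**Lemma 1.** *Let $L=nB-1$ and $\varepsilon=\alpha^L$. For every $k\ge 0$, all entries of $A_{k+L-1:k}$ are at least $\varepsilon$.*

*Proof:* Fix $j$. Let $V_k=\{j\}$, and let $V_{t+1}$ consist of $V_t$ and its out-neighbors in $\mathcal G_t$. By (2) and induction, $[A_{t-1:k}]_{ij}\ge\alpha^{t-k}$ for $i\in V_t$. Until the set contains all agents, some edge leaves it during each block, so it gains an agent in each block. The times $k,\dots,k+L-1$ include $n-1$ complete blocks, so $V_{k+L}$ contains all agents. ∎

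The second lemma concerns the *deficit* of a vector $y\in\mathbb R^n$,
$$
D(y)=\sum_{i=1}^n\max\{0,-y^i\}.
$$

**Lemma 2.** *Let $P$ be column stochastic with all entries at least $\varepsilon$. For all $y,r\in\mathbb R^n$,*
$$
D(Py+r)\le\max\{0,\ D(y)-\varepsilon\mathbf 1'y+\|r\|_1\}. \tag{3}
$$

*Proof:* Let $I$ be the set of indices at which $Py+r$ is negative. If $I$ is empty, the left side is zero. Otherwise each $q_j=\sum_{i\in I}[P]_{ij}$ lies in $[\varepsilon,1]$, and
$$
D(Py+r)=\sum_{j=1}^n(q_j-\varepsilon)(-y^j)-\varepsilon\mathbf 1'y-\sum_{i\in I}r^i\le D(y)-\varepsilon\mathbf 1'y+\|r\|_1 .\qquad∎
$$

We can now state the two convergence results. The first sharpens [2, Lemma 4] and is proved in Section III. A graph is called regular if all its in-degrees and out-degrees are equal.

**Lemma 3.** *Let $\tau_{\max}$ and $\tau_{\min}$ be the largest and smallest of the $\tau^j$. For all $i$ and all $k\ge0$,*
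$$
\big|\mathbb E[\theta_k^i]-\theta^*\big|\le\frac1{k+1}\left(\frac{\tau_{\max}}{\tau_{\min}}\|\theta_0-\theta^*\mathbf 1\|_1+K\|\theta-\theta^*\mathbf 1\|_1\right), \tag{4}
$$
*where $K=L/\varepsilon\le Bn^{nB}$. If $B=1$ and every $\mathcal G_k$ is regular, one may take $K=n^3/2$.*

The second is the main theorem of [2]. Its proof uses only Lemmas 1 and 2 and the strong law.

**Theorem 4.** *For every $B$-strongly connected graph sequence, the estimates generated by (1) satisfy*
$$
\lim_{k\to\infty}\theta_k^i=\theta^*\quad\text{almost surely, for all } i.
$$

*Proof:* Almost surely, $\frac1k\sum_{t=1}^ks_t^j\to\theta^j$ for every $j$. Fix such a realization. Taking differences of consecutive partial sums shows that $s_k^j=o(k)$.

Let $c<\theta^*$, and put $y_k^i=\tau_k^i(\theta_k^i-c)$ and $u_k^i=\tau^i(s_k^i-c)$. Subtracting $c$ times (1a) from (1b) gives
$$
y_{k+1}=A_ky_k+u_{k+1}.
$$
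Since the matrices are column stochastic,
$$
\frac{\mathbf 1'y_k}{k}=\frac{\mathbf 1'y_0}{k}+\frac1k\sum_{t=1}^k\mathbf 1'u_t\ \longrightarrow\ T(\theta^*-c)>0,
$$
and
$$
y_{k+L}=A_{k+L-1:k}\,y_k+r_k,\qquad\|r_k\|_1\le\sum_{t=k+1}^{k+L}\|u_t\|_1=o(k).
$$
Hence $\varepsilon\mathbf 1'y_k-\|r_k\|_1\ge1$ for all large $k$. For these $k$, Lemmas 1 and 2 give
$$
D(y_{k+L})\le\max\{0,\ D(y_k)-1\}.
$$
Along each of the $L$ residue classes of $k$ modulo $L$, the deficit therefore reaches zero and stays there. As $\tau_k^i>0$, this means that $\theta_k^i\ge c$ for all $i$ and all large $k$.

Since $c<\theta^*$ was arbitrary, $\liminf_k\theta_k^i\ge\theta^*$. The same argument for $c>\theta^*$, applied to $-y_k$ and $-u_k$, gives $\limsup_k\theta_k^i\le\theta^*$. ∎

**Remark 1.** The weights entered only through (2), and any $\alpha>0$ will do. The proof thus covers the general weights of [2, Remark 3]. The observations entered only through the convergence of each agent's sample mean. They need not be Gaussian, have finite variance, or be independent across agents.

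**Remark 2.** Agents without observations [2, Remark 1] are also covered. Allow $\tau^i=0$, keep $T>0$, and read (1) as a recursion for $\tau_k^i$ and the product $\tau_k^i\theta_k^i$. Lemma 1 gives $\tau_k^i\ge\varepsilon\mathbf 1'\tau_{k-L}>0$ for $k\ge L$. All estimates are defined from then on, and the proof of Theorem 4 is unchanged.

## III. Convergence Rate

The rate follows by comparing the weights that an agent gives to past observations with one common weight.

*Proof of Lemma 3:* Fix $i$ and $k$. Extend the graphs and matrices to negative times by repeating the first block, so that Lemma 1 holds there too. For $t\le k$, let $w_t$ be the $i$-th row of $A_{k-1:t}$, with smallest entry $m_t$ and largest entry $M_t$. Writing $s_0^j=\theta_0^j$ and unrolling (1),
$$
\tau_k^i=\sum_{t=0}^k\sum_{j=1}^nw_t^j\tau^j,\qquad\theta_k^i=\frac1{\tau_k^i}\sum_{t=0}^k\sum_{j=1}^nw_t^j\tau^js_t^j. \tag{5}
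$$
The entries of $w_{t-1}=w_tA_{t-1}$ are convex combinations of those of $w_t$, so $m_t\le m_{t-1}\le M_{t-1}\le M_t$. We claim that there is a number $\mu>0$ with
$$
m_t\le\mu\le M_t\quad(0\le t\le k),\qquad\sum_{t=0}^k(M_t-m_t)\le K\mu. \tag{6}
$$

*General graphs.* Take $\mu=m_{-L}$. It lies in all the required intervals, and $\mu\ge m_{k-L}\ge\varepsilon$ by Lemma 1. By the same lemma, each entry of $w_{t-L}=w_tA_{t-1:t-L}$ gives weight at least $\varepsilon$ to the largest entry of $w_t$. Thus $m_{t-L}\ge m_t+\varepsilon(M_t-m_t)$, and
$$
\varepsilon\sum_{t=0}^k(M_t-m_t)\le\sum_{t=0}^k(m_{t-L}-m_t)\le\sum_{t=-L}^{-1}m_t\le L\mu .
$$

*Regular graphs with $B=1$.* The matrices are now doubly stochastic, so the entries of $w_t$ sum to one. Take $\mu=1/n$. For $1\le p<n$, let $\Phi_p(w)$ be the sum of the $p$ smallest entries of $w$, and let $g_p(w)$ be the gap between its $p$-th and $(p+1)$-th smallest entries.

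Let $I$ and $J$ index the $p$ smallest entries of $w_t$ and $w_{t-1}$, respectively. The numbers $q_j=\sum_{l\in J}[A_{t-1}]_{jl}$ lie in $[0,1]$ and sum to $p$. Hence $\sum_{j\in I}(1-q_j)=\sum_{j\notin I}q_j$, and
$$
\Phi_p(w_{t-1})-\Phi_p(w_t)=\sum_{j\notin I}q_jw_t^j-\sum_{j\in I}(1-q_j)w_t^j\ \ge\ g_p(w_t)\sum_{j\notin I}q_j .
$$
The last sum is at least $1/n$: it includes a diagonal entry if $J\ne I$, and the weight of an edge leaving $I$ if $J=I$. Summing over $p$ and $t$,
$$
\frac1n\sum_{t=0}^k(M_t-m_t)\le\sum_{p=1}^{n-1}\Phi_p(w_{-1})\le\sum_{p=1}^{n-1}\frac pn\le\frac n2 .
$$
This is (6) with $K=n^3/2$.

*From (6) to (4).* Put $b_0^j=\theta^*$ and $b_t^j=\theta^j$ for $t\ge1$, so that $\sum_j\tau^jb_t^j=T\theta^*$ for every $t$. Let $v$ be the weighted average in (5) with $b_t^j$ in place of $s_t^j$. Then $\sum_{t,j}w_t^j\tau^j(b_t^j-v)=0$. The numbers $v$ and $b_t^j$ all lie in $[\min_j\theta^j,\max_j\theta^j]$, an interval of length $R\le\|\theta-\theta^*\mathbf 1\|_1$. By (6),
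$$
\mu(k+1)T\,|\theta^*-v|=\Big|\sum_{t=0}^k\sum_{j=1}^n(\mu-w_t^j)\tau^j(b_t^j-v)\Big|\le K\mu TR. \tag{7}
$$
Hence $|v-\theta^*|\le KR/(k+1)$.

Finally, $\mathbb E[\theta_k^i]$ differs from $v$ only through the terms with $t=0$. Since $\tau_k^i\ge\tau_{\min}\sum_{t=0}^kM_t\ge(k+1)\tau_{\min}M_0$,
$$
\big|\mathbb E[\theta_k^i]-v\big|\le\frac{M_0\tau_{\max}\|\theta_0-\theta^*\mathbf 1\|_1}{\tau_k^i}\le\frac{\tau_{\max}\|\theta_0-\theta^*\mathbf 1\|_1}{(k+1)\tau_{\min}} .
$$
Adding the two estimates proves (4). ∎

The corresponding bound in [2, Eq. (7)] is
$$
\big|\mathbb E[\theta_{k+1}^i]-\theta^*\big|\le\frac{\tau_{\max}}{\tau_{\min}k\delta}\left(\|\theta_0-\theta^*\mathbf 1\|_1+\frac{2C}{1-\lambda}\|\theta-\theta^*\mathbf 1\|_1\right),
$$
where $\delta\in[n^{-nB},1]$ measures the imbalance of the network. For general graphs, $C=4$ and $\lambda=(1-n^{-nB})^{1/B}$. Then $1-\lambda\le-\ln\lambda\le2n^{-nB}/B$, so $2C/(1-\lambda)\ge4Bn^{nB}$. For regular graphs with $B=1$, $2C/(1-\lambda)=8\sqrt2\,n^3$. In both cases (4) implies this bound, even with the factor $1/\delta$ removed. The gain comes from the cancellation of $\mu$ in (7).

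**Remark 3.** Suppose some precisions vanish, as in Remark 2, and let $k\ge L$. Repeat (7) with $b_0^j=\theta_0^j$, and with $R$ the range of all the numbers $\theta^j$ and $\theta_0^j$. Now $v=\mathbb E[\theta_k^i]$, and $\theta^*$ is replaced by $\sum_{t,j}\tau^jb_t^j/((k+1)T)$, which is within $R/(k+1)$ of $\theta^*$. This gives $|\mathbb E[\theta_k^i]-\theta^*|\le(K+1)R/(k+1)$.

## IV. Comparison with Earlier Proofs

The closest earlier argument is the one outlined in [2]. Written in full, it consists of the two matrix-product results of [4], the estimate for the mean, and an application of Pruitt's theorem [5] to the noise. Zhang et al. [6] prove almost sure convergence for a related push-sum algorithm, driven by running averages of bounded observations, through exponential stability of consensus dynamics. Lin and Liu [7] recast push-sum as a row stochastic iteration, but still use both results of [4].

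The route of [2] can be shortened with standard tools. After Lemma 1, one would:

1. show that products of $L$ matrices contract vectors with zero sum;
2. split $\tau_k^i(\theta_k^i-\theta^*)$ into mean and noise, and bound the mean by a geometric series;
3. prove that each $\tau_k^i$ grows linearly;
4. control the noise by a moment bound and the Borel–Cantelli lemma, as Wang and Chazelle [10] do for a different Gaussian learning rule.

The proof of Theorem 4 shares only Lemma 1 with this route, and replaces all four steps by inequality (3) and the ordinary strong law. Testing a sign makes the size of the denominator $\tau_k^i$ irrelevant. The deficit falls by a fixed amount, so there is no series to sum. The only long-run quantity is $\mathbf 1'y_k$, which does not depend on the network, so no weighted sum of noise has to be studied.

Several ingredients have classical origins. Subtracting $\varepsilon$ in Lemma 2 is Doeblin's minorization device, and the nested minima and maxima of Section III go back to Markov; see [11] for both. Inequality (3) has the form of Lindley's queueing recursion [12], with the deficit as backlog and $\varepsilon\mathbf 1'y$ as service. Summing the spreads in (6) is in the spirit of Chazelle's total $s$-energy [13], and the use of sums of sorted entries is borrowed from Hendrickx and Tsitsiklis [14]. Our contributions are the deficit argument for Theorem 4 and the use of the relative bound (6) to remove $\delta$. We know of no earlier use of either for this algorithm.

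## V. Conclusions

Almost sure convergence of distributed Gaussian learning follows from a reachability argument, one inequality for the negative part of a vector, and the ordinary strong law of large numbers. The proof covers general column stochastic weights, agents without observations and any integrable i.i.d. noise. A telescoping sum gives the $O(1/k)$ rate without the imbalance factor. Since the sign argument uses the order of the real line, a natural next question is whether it has an analogue for matrix-valued precisions.
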